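\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Condorcet Winner Probabilities - The Worst Case for Balanced and Nearly Balanced Cultures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Condorcet winner is a candidate whom a strict majority prefers to each rival. Suppose that $n$ voters draw rankings of $m$ candidates independently from a common distribution. The probability of a winner is known to be least for a cyclic distribution, whose expected pairwise margins are large. We study the minimum when every expected margin per voter is at most $\eps$ in absolute value. For all $m\ge3$, $n\ge2$ and $0\le\eps\le1$ we show that its negative logarithm is within absolute constant factors of
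\[
n\eta\log(1+m\eta),\qquad \eta=\min\Big\{1,\ \eps+\sqrt{\log(2+m^2/n)/n}\Big\}.
\]
We also find the exact leading constant when $m\eta\to\infty$. For balanced distributions ($\eps=0$) and $m\to\infty$, the minimum is $m^{-(1+o(1))\lfloor n/2\rfloor}$ when $2\le n\le2\log_2m$, just as it is with no restriction. It is $\exp\{-(1+o(1))\sqrt{2n}\log^{3/2}(m/\sqrt n)\}$ when $\log m\ll n\ll m^2$, and $e^{-\Theta(m)}$ when $n\ge m^2$. For large $m$, the infimum over balanced distributions of the limiting probability as $n\to\infty$ lies between $0.53^m$ and $0.86^m$.
\end{abstract}

\section{Introduction}
A group that must choose among several candidates can compare them two at a time by majority vote. A candidate who wins all of these contests is called a Condorcet winner. There need not be one. If three voters hold the rankings $123$, $231$ and $312$, each candidate loses one contest by two votes to one.

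To measure how often this happens, one lets $n$ voters draw their rankings of $m$ candidates independently from a distribution, called the culture. Most work concerns the Impartial Culture (IC), which is the uniform distribution; see Gehrlein \cite{geh06} for a survey. Guilbaud \cite{gui52} found the limit as $n\to\infty$ for $m=3$. May \cite{may71} showed that the limit decays like $m^{-1+o(1)}$. Sauermann \cite{sau22} obtained the asymptotics for fixed odd $n$, and Pittel \cite{pit25} gave bounds when $m$ and $n$ both grow. Kim and Shin \cite{kim26} proved monotonicity in $m$ and $n$ for odd $n$. For a fixed general culture, the limit is a sum of normal orthant probabilities \cite{nie68,gar68,kri05}, and Caizergues et al.\ \cite{cai25} obtained rates of convergence.

Krishnamoorthy and Raghavachari \cite{kri05}, following a conjecture of Gillett, considered the minimum over all cultures. They identified the minimizer as the uniform distribution on the $m$ cyclic shifts of one ranking. Sauermann \cite{sau22} gave a detailed proof for odd $n$. In this culture a winner exists only if more than half of the voters have the same first choice.

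The cyclic culture has the paradox built in. A fraction $1-1/m$ of the population prefers each candidate to the next one around the cycle. The cultures usually regarded as unfavorable are of another kind: they are \emph{balanced}, meaning that the population splits evenly on every pair. An example is the Dual Culture (DC) model, in which each ranking is as likely as its reverse. Gehrlein \cite{geh02} argued that balanced models give lower bounds for the probability of a winner. Sauermann \cite{sau22} observed that the cyclic culture, which is far from balanced, does much worse than IC. Tsetlin, Regenwetter and Grofman \cite{tse03} proved that for $m=3$ and $n\to\infty$, IC is the worst culture with a transitive expected majority relation, and they conjectured an extension to more candidates. These works leave open how unlikely a winner can be in an evenly divided population, and how much imbalance is needed to change the answer.

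This paper answers both questions on the logarithmic scale. We minimize the probability of a winner over cultures whose expected margins are at most $\eps$. The case $\eps=1$ is Gillett's problem and the case $\eps=0$ is the balanced problem. We find the order of the logarithm of the minimum for all $m\ge3$, $n\ge2$ and $\eps$. We also find its exact leading constant, except in the range where both $m=O(\sqrt n)$ and $\eps=O(1/m)$. In particular, for many candidates, a dual culture with at most $2\log_2m$ voters can be as bad on this scale as the cyclic culture. With many voters, a dual culture can make a winner exponentially rare in $m$, while IC makes it only polynomially rare.

Section 2 states the results. Section 3 proves a lower bound valid for every culture, and Section 4 constructs cultures that match it. Section 5 combines the two. Section 6 treats the limit $n\to\infty$.

\section{Condorcet Winner: Formulation and Results for Bounded Margins}
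We use the following notation.
\begin{center}
\begin{tabular}{ccl}
$m$&=&number of candidates, $m\ge3$\\
$n$&=&number of voters, $n\ge2$, odd or even\\
$p$&=&the culture, a distribution on the $m!$ rankings
\end{tabular}
\end{center}
Let $X(i,j,v)=1$ if voter $v$ ranks candidate $i$ above candidate $j$, and $X(i,j,v)=-1$ otherwise. Put
\[
M(i,j)=\sum_{v=1}^nX(i,j,v),\qquad \lambda_{ij}=E\,X(i,j,v).
\]
Candidate $i$ is the Condorcet winner if $M(i,j)>0$ for all $j\ne i$. Thus we always mean a strong winner. Let $P(m,n;p)$ be the probability that there is one.

Call $p$ \emph{$\eps$-balanced} if $|\lambda_{ij}|\le\eps$ for all $i\neq j$. For $0\le\eps\le1$ define
\[
P_\eps(m,n)=\min\{P(m,n;p):p\text{ is $\eps$-balanced}\},\qquad I=I(m,n,\eps)=-\log P_\eps(m,n).
\]
Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. We write $x\asymp y$ for $cy\le x\le Cy$, and $x\sim y$ for $x/y\to1$.

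The results are expressed through
\begin{equation}\label{eta}
\ell=\log\Big(2+\frac{m^2}{n}\Big),\qquad \eta=\min\Big\{1,\ \eps+\sqrt{\ell/n}\Big\}.
\end{equation}
One may think of $\eta$ as the deficit per voter that a winner has to overcome. The term $\eps$ comes from the population and the term $\sqrt{\ell/n}$ from sampling.

\begin{theorem}\label{order}
For all $m\ge3$, $n\ge2$ and $0\le\eps\le1$,
\[
c\,n\eta\log(1+m\eta)\le I(m,n,\eps)\le C\,n\eta\log(1+m\eta).
\]
\end{theorem}

The next two theorems give the leading constant. They concern sequences of triples $(m,n,\eps)$ in which all three entries may vary.

\begin{theorem}\label{many}
If $n/\log m\to\infty$ and $m\eta\to\infty$, then
\[
I(m,n,\eps)\sim\frac{n\eta}{1+\eta}\,\log(m\eta).
\]
\end{theorem}

For smaller electorates, fix $0\le\eps_0\le1$ and put $\gamma_0=\frac12\log\frac{2}{1+\eps_0}$. If $\eps_0<1$, define for $\eps_0/(1+\eps_0)\le\tau\le1/2$
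\begin{equation}\label{J}
J(\tau)=\frac12\log\frac1{(1-\tau)(1+\eps_0)}+\Big(\frac12-\tau\Big)\log\frac{1-2\tau}{(1-\tau)(1-\eps_0)},
\end{equation}
with $0\log0=0$. Inside the interval, $J'(\tau)=\log\frac{(1-\tau)(1-\eps_0)}{1-2\tau}>0$. Hence $J$ increases continuously from $0$ to $\gamma_0$.

\begin{theorem}\label{few}
Suppose that $m\to\infty$, $\eps\to\eps_0$ and $(\log m)/n\to\gamma\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $\gamma\ge\gamma_0$, then $I\sim\lfloor n/2\rfloor\log m$.
\item[(b)] If $\gamma<\gamma_0$, then $I\sim\tau n\log m$, where $\tau<1/2$ is the root of $J(\tau)=\gamma$.
\end{enumerate}
\end{theorem}

Every sequence with $m\eta\to\infty$ has a subsequence covered by Theorem \ref{many} or Theorem \ref{few}. When $\eps=0$, all cultures constructed below are dual. So for $\eps=0$ the three theorems also hold for the minimum over dual cultures. Table \ref{balanced} lists the results in this case.

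\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline\hline
Number of voters&$-\log P_0(m,n)$\\ \hline\hline
$2\le n\le2\log_2m$&$\sim\lfloor n/2\rfloor\log m$\\ \hline
$n\sim(\log m)/\gamma$, \ $0<\gamma<\frac12\log2$&$\sim\tau n\log m$, \ $J(\tau)=\gamma$\\ \hline
$\log m\ll n\ll m^2$&$\sim\sqrt{2n}\,\log^{3/2}(m/\sqrt n)$\\ \hline
$n\ge m^2$&$\asymp m$\\ \hline\hline
\end{tabular}
\caption{Minimum probabilities for balanced or dual cultures as $m\to\infty$}
\label{balanced}
\end{center}
\end{table}

Besides the inequalities of Chernoff, Hoeffding and Bernstein \cite{bou13}, we use three classical results.
\begin{itemize}
\item \v{S}id\'ak's inequality \cite{sid67}: a centered normal vector $G$ satisfies $P(|G_j|\le x\text{ for all }j)\ge\prod_jP(|G_j|\le x)$.
\item Pr\'ekopa's theorem \cite{pre73}: a marginal of a log-concave function is log-concave.
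\item If the mean of a Binomial variable is an integer, it is a median \cite{kaa80}.
\end{itemize}

\section{Condorcet Winner: A Lower Bound for General Cultures}
As in \cite{kri05,sau22}, we make a candidate win by giving it many first places. For balanced cultures far fewer than $n/2$ may suffice, provided the other ballots nearly cancel in all $m-1$ contests. A union bound shows that they cancel to within about $\sqrt{2n\log m}$. This is too weak for our purpose. We need cancellation to within about $\sqrt{n\ell}$, which can be an exponentially rare event.

The following lemma provides it. We write $\|\cdot\|$ for the maximum norm. The gain in the logarithm resembles the one in Spencer's discrepancy theorem \cite{spe85}. The proof uses Lindeberg's replacement method with a smooth maximum, as in \cite{cck13}. Since the event is rare, we compare logarithms of expectations instead of the expectations themselves.

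\begin{lemma}\label{ball}
There is an absolute constant $C_0\ge1$ with the following property. Let $N\le n$ and $d\le m$. Let $Y_1,\dots,Y_N$ be independent copies of a centered random vector $Y$ in $\mathbb R^d$, each coordinate of which takes values in an interval of length $2$. Then, with $t=\sqrt\ell+C_0$,
\[
P\big(\|Y_1+\dots+Y_N\|<t\sqrt n\big)\ge\exp\big(-t\min\{m,\sqrt n\}\big).
\]
\end{lemma}

\begin{proof}
Put $S=Y_1+\dots+Y_N$ and $\beta=\log(2m)>1$. Suppose first that $n<\beta^{14}$. Then $\ell\ge2\log m-14\log\beta$, so
\[
\sqrt{2\log(4m)}-\sqrt\ell\le\frac{2\log4+14\log\beta}{\sqrt\beta}\le C.
\]
For large $C_0$, Hoeffding's inequality gives $P(\|S\|\ge t\sqrt n)\le2me^{-t^2/2}\le1/2$, which is enough. From now on let $n\ge\beta^{14}$.

\emph{Step 1: a normal comparison function.} We have $\|Y\|\le2$, and each coordinate of $Y$ has variance at most $1$. Let $G$ be a centered normal vector with the same covariance matrix $\Sigma$ as $Y$. Define
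\[
\psi(x)=\frac1\beta\log\sum_{j=1}^d\big(e^{\beta x_j}+e^{-\beta x_j}\big).
\]
Then $\|x\|\le\psi(x)\le\|x\|+1$. Along a direction $y$ with $\|y\|\le1$, the $i$th derivative of $\psi$ is $\beta^{i-1}$ times the $i$th cumulant of a variable with values in $[-1,1]$. Therefore
\begin{equation}\label{psi}
|\psi'|\le1,\qquad0\le\psi''\le\beta,\qquad|\psi'''|\le2\beta^2.
\end{equation}
Put $K=\min\{m,\sqrt n\}/32$ and $\alpha=16K$. For $s\ge0$ define
\[
u(s,x)=-\frac1K\log E\exp\big(-K\psi(x+\sqrt s\,G)\big).
\]
This function is smooth in $x$, and it is convex in $x$ by Pr\'ekopa's theorem. Also $u(0,x)=\psi(x)$.

By \v{S}id\'ak's inequality and the bound $e^{-\ell/2}\le\min\{2^{-1/2},\sqrt n/m\}$,
\[
P(\|G\|\le\sqrt\ell)\ge(1-e^{-\ell/2})^m\ge\exp(-2me^{-\ell/2})\ge e^{-64K}.
\]
Hence
\begin{equation}\label{start}
u(s,0)\le\sqrt\ell+65\qquad(0\le s\le1).
\end{equation}

\emph{Step 2: derivatives of $u$.} Fix $s$, $x$ and $y$ with $\|y\|\le1$. For real $z$ put
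\[
f(z)=u(s,x+zy),\qquad F(z)=\psi(x+zy+\sqrt s\,G).
\]
Let $\langle\cdot\rangle$ denote expectation under the law with density proportional to $e^{-KF(0)}$. Take all derivatives at $z=0$, and put $W=F'-\langle F'\rangle$. Differentiation gives
\begin{gather*}
f'=\langle F'\rangle,\qquad f''=\langle F''\rangle-K\langle W^2\rangle,\\
f'''=\langle F'''\rangle-3K\langle F''W\rangle+K^2\langle W^3\rangle.
\end{gather*}
By (\ref{psi}) we have $F(z)\le F(0)+zF'+\beta z^2/2$. By convexity we have $f(z)\ge f(0)+zf'$. Thus
\[
\langle e^{-KzF'}\rangle\le e^{K\beta z^2/2}\,e^{-K(f(z)-f(0))}\le e^{K\beta z^2/2-Kzf'}.
\]
Equivalently, $\langle e^{\theta W}\rangle\le e^{\beta\theta^2/(2K)}$ for every real $\theta$. It follows that $\langle|W|\rangle\le C(\beta/K)^{1/2}$ and $\langle|W|^3\rangle\le C(\beta/K)^{3/2}$. We conclude that
\begin{equation}\label{der}
|f'|\le1,\qquad0\le f''\le\beta,\qquad|f'''|\le C(\beta^2+K^{1/2}\beta^{3/2})\le C\beta^2n^{1/4}.
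\end{equation}

\emph{Step 3: replacing one summand.} We claim that for all $s\ge0$ and all $x$,
\begin{equation}\label{step}
-\frac1\alpha\log E\exp\big(-\alpha u(s,x+Y/\sqrt n)\big)\le u(s+1/n,x)+\frac Cn.
\end{equation}
Let $g$ and $H$ be the gradient and Hessian of $u(s,\cdot)$ at $x$. Then $\sum_j|g_j|\le1$ and $H$ is positive semidefinite. Put $v=g^T\Sigma g$, $b=\operatorname{tr}(H\Sigma)$ and
\[
R(y)=u(s,x+y/\sqrt n)-u(s,x)-g^Ty/\sqrt n.
\]
By (\ref{der}), for every $y\in\mathbb R^d$,
\begin{equation}\label{rem}
0\le R(y)\le\frac{\beta\|y\|^2}{2n},\qquad\Big|R(y)-\frac{y^THy}{2n}\Big|\le\frac{C\beta^2\|y\|^3}{n^{5/4}}.
\end{equation}

We first treat a normal summand. Since independent normal vectors add,
\[
e^{-Ku(s+1/n,x)}=Ee^{-Ku(s,x+G/\sqrt n)}.
\]
Let $G'=G-K\Sigma g/\sqrt n$. Absorbing the linear term into the mean of $G$ gives
\[
u(s+1/n,x)-u(s,x)=-\frac{Kv}{2n}-\frac1K\log Ee^{-KR(G')}.
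\]
The shift has norm at most $1$, so $E\|G'\|^i\le C\beta^{i/2}$ for $i=3,4$. Since $H$ is positive semidefinite, $E[(G')^THG']\ge b$. We use $\log w\le w-1$, then $e^{-w}\le1-w+w^2/2$ for $w\ge0$, and then (\ref{rem}). This gives
\begin{align}
u(s+1/n,x)-u(s,x)&\ge-\frac{Kv}{2n}+ER(G')-\frac K2E[R(G')^2]\nonumber\\
&\ge\frac{b-Kv}{2n}-\frac{C\beta^{7/2}}{n^{5/4}}-\frac{CK\beta^4}{n^2}\ \ge\ \frac{b-Kv}{2n}-\frac Cn.\label{normal}
\end{align}
The last inequality uses $n\ge\beta^{14}$ and $K\le\sqrt n$.

We now treat the summand $Y$. Let $\Delta=u(s,x+Y/\sqrt n)-u(s,x)$. Then $|\alpha\Delta|\le2\alpha/\sqrt n\le1$. For $0\le\theta\le\alpha$, the second derivative of $\log Ee^{-\theta\Delta}$ is the variance of $\Delta$ under a law whose density is at least $e^{-2}$. It is therefore at least $e^{-2}\Var\Delta$. Since $\alpha/(2e^2)\ge K$, Taylor's theorem gives
\[
-\frac1\alpha\log Ee^{-\alpha\Delta}\le E\Delta-K\Var\Delta.
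\]
Now $\Delta=g^TY/\sqrt n+R(Y)$. By (\ref{rem}),
\[
E\Delta\le\frac b{2n}+\frac Cn,\qquad\Var\Delta\ge\frac v{2n}-\Var R(Y)\ge\frac v{2n}-\frac{4\beta^2}{n^2}.
\]
Hence $-\alpha^{-1}\log Ee^{-\alpha\Delta}\le(b-Kv)/(2n)+C/n$. Together with (\ref{normal}) this proves (\ref{step}).

\emph{Step 4: conclusion.} Apply (\ref{step}) successively to $Y_N,\dots,Y_1$, and then use (\ref{start}). For an absolute constant $C_1$ we obtain
\[
Ee^{-\alpha\psi(S/\sqrt n)}\ge e^{-\alpha(u(N/n,0)+C)}\ge e^{-\alpha(\sqrt\ell+C_1)}.
\]
Take $C_0\ge C_1+2$. Since $\alpha\ge1/2$, the right side is at least $2e^{-\alpha t}$. The left side is at most $P(\|S\|<t\sqrt n)+e^{-\alpha t}$. Thus $P(\|S\|<t\sqrt n)\ge e^{-\alpha t}$, which proves the lemma.
\end{proof}

\begin{proposition}\label{lower}
Let $T$ be Binomial with parameters $n$ and $1/m$. Put $t=\sqrt\ell+C_0$ and
\[
a^*=\min\Big\{n,\ \Big\lceil\frac{n\eps+n/m+t\sqrt n}{1+\eps}\Big\rceil\Big\}.
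\]
Then
\begin{align}
I&\le-\log P(T\ge a^*)+t\min\{m,\sqrt n\},\label{low}\\
I&\le\lfloor n/2\rfloor\log m.\label{triv}
\end{align}
\end{proposition}

\begin{proof}
Let $p$ be $\eps$-balanced and put $\theta=1/m$. Some candidate, say candidate $1$, is ranked first with probability at least $\theta$. Mark the voters who rank it first independently at random, at a rate chosen so that each voter is marked with overall probability exactly $\theta$. The number of marked voters is distributed as $T$.

Condition on the set of marked voters. The others are independent and identically distributed. For them $X(1,j,v)$ has mean
\begin{equation}\label{mean}
\frac{\lambda_{1j}-\theta}{1-\theta}\ge-\frac{\eps+\theta}{1-\theta}.
\end{equation}
Let $S_j$ be the sum of these variables over the unmarked voters, after centering. Then
\[
M(1,j)\ge T-(n-T)\frac{\eps+\theta}{1-\theta}+S_j=\frac{(1+\eps)T-n(\eps+\theta)}{1-\theta}+S_j.
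\]
If $T=n$, candidate $1$ wins. If $a^*\le T<n$, then $M(1,j)\ge t\sqrt n+S_j$, so candidate $1$ wins whenever $\max_j|S_j|<t\sqrt n$. Lemma \ref{ball} now gives (\ref{low}).

For (\ref{triv}), let $\theta_i$ be the probability that candidate $i$ is ranked first. There is a winner if the first $\lfloor n/2\rfloor+1$ voters have the same first choice. By convexity, this has probability $\sum_i\theta_i^{\lfloor n/2\rfloor+1}\ge m^{-\lfloor n/2\rfloor}$.
\end{proof}

\section{Condorcet Winner: Some Unfavorable Cultures}
To match Proposition \ref{lower}, we need a culture in which collecting many first places is essentially the only way to win. We shall use a set of contenders who usually sit in the middle of the ballot, and who face many independent opponents. The difficulty is that other candidates must fill the high positions, and these must not win. We stop them by the following observation. If $i$ lies between $j$ and $l$ on every ballot, then
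\begin{equation}\label{between}
M(i,j)+M(i,l)=0,
\end{equation}
so $i$ is never a Condorcet winner.

Let $k=2h$ with $h\ge2$, and let $r\ge1$. There are $2k+r$ candidates:
\[
\text{contenders }A_0,\dots,A_{k-1},\quad\text{guards }B_0,\dots,B_{k-1},\quad\text{spoilers }D_1,\dots,D_r.
\]
The indices of contenders and guards are read modulo $k$. A voter draws a type $s$ uniformly from $\{0,\dots,k-1\}$. Independently of $s$, the voter draws independent signs $\xi_1,\dots,\xi_r\in\{-1,1\}$, each with mean $-\eps$. Put
\[
U=\{D_j:\xi_j=-1\},\qquad L=\{D_j:\xi_j=1\}.
\]
The ranking, from best to worst, is
\begin{equation}\label{ranking}
A_s\ \ B_sB_{s-1}\cdots B_{s-h+1}\ \ U\ \ \{A_i:i\ne s,s+h\}\ \ L\ \ B_{s+1}B_{s+2}\cdots B_{s+h}\ \ A_{s+h}.
\end{equation}
Each of the three sets is listed in an independent uniformly random order. Table \ref{types} shows the case $k=4$.

\begin{table}[ht]
\begin{center}
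\begin{tabular}{|c|l|c|}
\hline\hline
Type&Ranking&Probability\\ \hline\hline
0&$A_0\ B_0\ B_3\ U\ \{A_1,A_3\}\ L\ B_1\ B_2\ A_2$&$1/4$\\ \hline
1&$A_1\ B_1\ B_0\ U\ \{A_0,A_2\}\ L\ B_2\ B_3\ A_3$&$1/4$\\ \hline
2&$A_2\ B_2\ B_1\ U\ \{A_1,A_3\}\ L\ B_3\ B_0\ A_0$&$1/4$\\ \hline
3&$A_3\ B_3\ B_2\ U\ \{A_0,A_2\}\ L\ B_0\ B_1\ A_1$&$1/4$\\ \hline\hline
\end{tabular}
\caption{The culture (\ref{ranking}) with four contenders}
\label{types}
\end{center}
\end{table}

\begin{proposition}\label{culture}
The culture (\ref{ranking}) is $\eps$-balanced, and it is dual when $\eps=0$. Whatever the types and signs, no guard or spoiler is a Condorcet winner.
\end{proposition}

\begin{proof}
Reversing a ranking of type $s$ gives a ranking of type $s+h$ with all signs changed. This proves duality when $\eps=0$. For every $\eps$ it shows that the expected margins among contenders and guards vanish. A guard is above all spoilers for $h$ types and below all spoilers for the other $h$. Two spoilers have expected margin $0$ by symmetry. A contender has expected margin $-(1-2/k)\eps$ against a spoiler. So the culture is $\eps$-balanced.

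We check that $B_i$ always lies between $A_i$ and $B_{i+1}$. For a ballot of type $s$, the order of these three candidates is
\[
\begin{array}{ll}
A_i,\ B_i,\ B_{i+1}&\text{if }i=s,s+1,\dots,s+h-1,\\
B_{i+1},\ B_i,\ A_i&\text{if }i=s-1,s-2,\dots,s-h.
\end{array}
\]
For the last index we use $s-h\equiv s+h\pmod k$. Next, the guards above the spoilers have $h$ consecutive indices, so they include exactly one of $B_0$ and $B_h$. Every spoiler therefore lies between $B_0$ and $B_h$. Now apply (\ref{between}).
\end{proof}

For $m\ge16$ we take
\[
k=2\lfloor m/8\rfloor,\qquad r=m-2k,\qquad\text{so that}\quad m/8\le k\le m/4,\quad r\ge m/2.
\]
Let $T_0$ and $T_h$ be the numbers of voters of types $0$ and $h$. Each is Binomial with parameters $n$ and $1/k$. Write $\Xi_N$ for a sum of $N$ independent signs with mean $-\eps$. Given the types of all voters, the margins $M(A_0,D_j)$, $1\le j\le r$, are independent. Each is distributed as
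\begin{equation}\label{margin}
T_0-T_h+\Xi_{n-T_0-T_h}.
\end{equation}
By Proposition \ref{culture} and cyclic symmetry,
\begin{equation}\label{one}
P_\eps(m,n)\le k\,P(A_0\text{ beats every spoiler}).
\end{equation}
For an integer $0\le a\le n$ put
\[
q(a)=P(a+\Xi_{n-a}>0).
\]
When $T_0\le a$, the variable (\ref{margin}) is stochastically at most $a+\Xi_{n-a}$. Also $P(T_0>a)\le\binom n{a+1}k^{-a-1}$. Hence
\begin{equation}\label{up}
P_\eps(m,n)\le\binom n{a+1}k^{-a}+k\,q(a)^r.
\end{equation}

We also need a bound for small $m$.

\begin{proposition}\label{three}
For all $m\ge3$, $n\ge2$ and $0\le\eps\le1$, we have $I\ge c(1+n\eps^2)$.
\end{proposition}

\begin{proof}
Replace a candidate by two clones that are adjacent on every ballot, their order being decided by a fair coin. This preserves $\eps$-balance and duality. If the new profile has a winner, so does the old one. Hence $P_\eps(m+1,n)\le P_\eps(m,n)$, and it suffices to take $m=3$.

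Under IC the probability of a winner is less than $1$ for each $n\ge2$. For even $n$ this is shown by pairs of opposite ballots, and for odd $n$ by such pairs together with three cyclic ballots. The limit as $n\to\infty$ is $\frac34+\frac3{2\pi}\arcsin\frac13<1$ \cite{gui52}. Thus $I\ge c$.

Now mix the cyclic culture on $123,231,312$, with weight $\eps$, and IC, with weight $1-\eps$. Then $\lambda_{12}=\lambda_{23}=\lambda_{31}=\eps/3$. A winner must reverse one of these three expected margins. Hoeffding's inequality gives $I\ge n\eps^2/18-\log3$. The two bounds together prove the proposition.
\end{proof}

\section{Condorcet Winner: The Minimum Probability}
We prove the two asymptotic theorems, then treat bounded $m\eta$, and finally deduce Theorem \ref{order}.

\begin{proof}[Proof of Theorem \ref{many}]
Put $x=n\eta/(1+\eta)\le n/2$. The hypotheses give $m\to\infty$ and $\ell/n\to0$. Hence $\eta\sim\eps+\sqrt{\ell/n}$ and $1+\eta\sim1+\eps$. We also have
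\begin{equation}\label{small}
n/m=o(x),\qquad\sqrt n=o(x),\qquad\log m=o(x).
\end{equation}
The first relation restates $m\eta\to\infty$. For the second, note that $x\ge c\sqrt{n\ell}$, which suffices along subsequences with $\ell\to\infty$. Along a subsequence with $\ell$ bounded we have $m=O(\sqrt n)$, and then $m\eta\to\infty$ forces $\eta\sqrt n\to\infty$. The third relation follows from $x\ge c\sqrt{n\log m}$ when $n\le m$, and from $x\ge c\sqrt m$ when $n>m$.

\emph{Upper bound on $I$.} By (\ref{small}), the integer $a^*$ in Proposition \ref{lower} satisfies $a^*\sim x$. Moreover
\[
P(T\ge a^*)\ge\binom n{a^*}m^{-a^*}(1-1/m)^n\ge\Big(\frac n{a^*m}\Big)^{a^*}e^{-2n/m}.
\]
We have $a^*m/n\asymp m\eta\to\infty$ and $t\sqrt n=O(x)$. So (\ref{low}) gives $I\le(1+o(1))x\log(m\eta)$.

\emph{Lower bound on $I$.} Fix $0<\delta<1/2$ and use (\ref{up}) with $a=\lfloor(1-\delta)x\rfloor$. By (\ref{small}), its first term is at most
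\[
k\Big(\frac{en}{k(a+1)}\Big)^{a+1}=\exp\{-(1-\delta+o(1))x\log(m\eta)\}.
\]
Since $\delta$ is arbitrary, it remains to show that
\begin{equation}\label{goal}
\frac{r\log(1/q(a))}{n\eta\log(m\eta)}\to\infty.
\end{equation}
Put $N=n-a$. Since $\eps\le\eta$, we have $(1+\eps)a\le(1-\delta)(n\eps+\sqrt{n\ell})$. Therefore
\begin{equation}\label{centered}
q(a)\le P\big(\Xi_N+\eps N>\delta n\eps-(1-\delta)\sqrt{n\ell}\big).
\end{equation}
The variable $\Xi_N+\eps N$ is centered. By splitting the sequence, we may assume that one of the following two cases always holds.

Suppose that $\delta n\eps\ge2\sqrt{n\ell}$. Then $\eta\le2\eps$, and the threshold in (\ref{centered}) is at least $\delta n\eps/2$. Hoeffding's inequality gives $q(a)\le\exp(-\delta^2n\eps^2/8)$. Thus $r\log(1/q(a))\ge\delta^2(n\eta)(m\eta)/64$, which implies (\ref{goal}).

Suppose instead that $\delta n\eps<2\sqrt{n\ell}$. Then $n\eta=O(\sqrt{n\ell})$, with a constant depending on $\delta$. So $\eps\to0$ and $N\sim n$. The condition $m\eta\to\infty$ now forces $m^2/n\to\infty$. Consequently
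\[
\ell\to\infty,\qquad m\sim\sqrt n\,e^{\ell/2},\qquad n\eta\log(m\eta)=O(\sqrt n\,\ell^{3/2}).
\]
If $\eps\to0$, $w\to\infty$ and $w=o(\sqrt N)$, then
\[
P(\Xi_N+\eps N\le-w\sqrt N)\ge e^{-(1+o(1))w^2/2}.
\]
Indeed, about $\sqrt N/2$ possible values lie between $-(w+1)\sqrt N$ and $-w\sqrt N$. By Stirling's formula each has probability $N^{-1/2}e^{-(1+o(1))w^2/2}$. Applying this to (\ref{centered}), we find that eventually
\[
r\log(1/q(a))\ge r(1-q(a))\ge\frac m2\,e^{-(1+o(1))(1-\delta)^2\ell/2}\ge\sqrt n\,e^{\delta\ell/2}.
\]
This again implies (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{few}]
We first record the meaning of $J$. Let $\eps_0<1$, $n\to\infty$ and $a/n\to\tau'\in(\frac{\eps_0}{1+\eps_0},\frac12)$. Let $Z$ be Binomial with $n-a$ trials and success probability tending to $(1+\eps_0)/2$. Chernoff's bound and Stirling's formula give
\begin{equation}\label{ld}
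P(Z\ge n/2)=e^{-n(J(\tau')+o(1))}.
\end{equation}
This is because $J(\tau')$ is $1-\tau'$ times the relative entropy of a Bernoulli law with parameter $1/(2(1-\tau'))$ with respect to one with parameter $(1+\eps_0)/2$.

\emph{Upper bound on $I$.} In case (a) this is (\ref{triv}). In case (b) we have $n\to\infty$. Fix $\tau'\in(\tau,1/2)$ and put $a=\lceil\tau'n\rceil$. Mark voters as in Proposition \ref{lower}, and condition on $T=a$. Candidate $1$ fails to beat $j$ only if at least $n/2$ unmarked voters prefer $j$. By (\ref{mean}) and (\ref{ld}), this has probability at most $e^{-n(J(\tau')+o(1))}$, uniformly in $j$ and in the culture. Since $J(\tau')>\gamma$, this is $o(1/m)$. Hence
\[
P_\eps(m,n)\ge(1-o(1))P(T=a)\ge(1-o(1))m^{-a}.
\]
Now let $\tau'$ decrease to $\tau$.

\emph{Lower bound on $I$.} The number $1-q(a)$ is the probability that a Binomial variable with parameters $n-a$ and $(1+\eps)/2$ is at least $n/2$.

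If $\gamma>\gamma_0$, take $a=\lfloor n/2\rfloor$. Then
\[
1-q(a)=\Big(\frac{1+\eps}2\Big)^{\lceil n/2\rceil}=m^{-\gamma_0/\gamma+o(1)}.
\]
If $\gamma\le\gamma_0$, then $n\to\infty$ and $\eps_0<1$. Let $\tau\le1/2$ be the root of $J(\tau)=\gamma$. Fix $\tau'\in(\frac{\eps_0}{1+\eps_0},\tau)$ and take $a=\lfloor\tau'n\rfloor$. By (\ref{ld}), $1-q(a)=m^{-J(\tau')/\gamma+o(1)}$.

In both cases $1-q(a)\ge m^{-1+\delta}$ eventually, for some fixed $\delta>0$. So (\ref{up}) gives
\[
P_\eps(m,n)\le2^nk^{-a}+m\exp(-m^\delta/2).
\]
The second term is negligible, because $a\log m=O(\log^2m)$. Since $n=O(a)$ and $k\ge m/8$, we obtain $I\ge(1-o(1))a\log m$. In the second case, let $\tau'$ increase to $\tau$.
\end{proof}

\begin{proposition}\label{bounded}
Fix $Q>0$. If $m\eta\le Q$, then
\[
I\asymp m(1+n\eps^2)\asymp n\eta\log(1+m\eta),
\]
with constants depending only on $Q$.
\end{proposition}

\begin{proof}
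All constants in this proof may depend on $Q$. Since $\eta\ge\eps$ and $\eta\ge\sqrt{(\log2)/n}$, we have $\eps\le C/m$ and $m^2\le Cn$. Hence $\ell\le C$, $\eta\asymp\eps+n^{-1/2}$ and $\log(1+m\eta)\asymp m\eta$. This proves the second relation. Put $\Lambda=m(1+n\eps^2)$ and note that $\Lambda\le Cn$.

\emph{Upper bound on $I$.} In Proposition \ref{lower} we have $t\le C$. Put
\[
a=\min\{n,\lceil n/m+n\eps+t\sqrt n\rceil\}\ge a^*,\qquad\theta=1/m,\qquad\theta'=a/n.
\]
A Binomial variable with parameters $n$ and $\theta'$ is at least $a$ with probability at least $1/2$. The Cauchy--Schwarz inequality, applied to the likelihood ratio of the two Binomial laws, gives
\[
\frac14\le P(T\ge a)\Big(1+\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\Big)^n.
\]
Since $0\le\theta'-\theta\le\eps+C/\sqrt n$, we get $P(T\ge a)\ge e^{-C\Lambda}$. So (\ref{low}) gives $I\le C\Lambda$.

\emph{Lower bound on $I$.} By Proposition \ref{three} we may assume that $m$ exceeds a large constant. Then $n$ is also large and $k\ge16$. Use the culture (\ref{ranking}), and put
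\[
y=(n\eps+\sqrt n)/4\le Cn/m,\qquad N=n-T_0-T_h.
\]
The difference $T_0-T_h$ is a sum of $n$ independent centered variables, bounded by $1$ and with variance $2/k$. By Bernstein's inequality,
\[
P(T_0-T_h>y)\le\exp\Big(-\frac{y^2}{4n/k+2y/3}\Big)\le e^{-c\Lambda}.
\]
Also $P(N<n/2)\le2^n(2/k)^{n/2}\le2^{-n/2}\le e^{-c\Lambda}$.

Condition on types for which $T_0-T_h\le y$ and $N\ge n/2$. By (\ref{margin}), $A_0$ beats a given spoiler with probability at most $P(\Xi_N>-y)$. If $\eps\sqrt n\ge2$, then $\eps N-y\ge n\eps/8$, and Hoeffding's inequality bounds this probability by $e^{-n\eps^2/128}$. If $\eps\sqrt n<2$, then $y\le2\sqrt N$. Comparison with fair signs and the central limit theorem then bound it by $1-c$. In either case it is at most $e^{-c(1+n\eps^2)}$.

The $r\ge m/2$ contests are conditionally independent. So (\ref{one}) gives $P_\eps(m,n)\le3ke^{-c\Lambda}$. Since $\Lambda\ge m$ and $m$ is large, $I\ge c\Lambda$.
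\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
If the theorem were false, there would be a sequence of triples along which the ratio $I/(n\eta\log(1+m\eta))$ tends to $0$ or to $\infty$. By Proposition \ref{bounded}, $m\eta\to\infty$ along this sequence, and so $m\to\infty$.

If $n/\log m\to\infty$ along a subsequence, Theorem \ref{many} places the ratio between $\frac12-o(1)$ and $1+o(1)$ there. Otherwise $n=O(\log m)$, and we may pass to a subsequence satisfying the hypotheses of Theorem \ref{few}. On it $\eta$ is bounded away from $0$. Thus $I$ and $n\eta\log(1+m\eta)$ are both of order $n\log m$. Each case gives a contradiction.
\end{proof}

\section{Condorcet Winner: Special Case $\eps=0$ and $n\to\infty$}
For a balanced culture the central limit theorem gives \cite{nie68,kri05}
\begin{equation}\label{orthant}
\lim_{n\to\infty}P(m,n;p)=\sum_{i=1}^mP\big(G^{(i)}_j>0\text{ for all }j\ne i\big).
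\end{equation}
Here $G^{(i)}$ is a centered normal vector whose correlation matrix $R_i$ has entries $E[X(i,j,v)X(i,l,v)]$. Let $P_0(m,\infty)$ be the infimum of (\ref{orthant}) over balanced cultures. Averaging a balanced culture with its reverse does not change the $R_i$, so this is also the infimum over dual cultures.

In this case both bounds can be expressed by one integral. Let $\Phi$ be the standard normal distribution function, and define
\begin{gather*}
V(m)=\sqrt{\frac{m-2}{4\pi}}\int_0^\infty e^{-(m-2)x^2/4}\,(2\Phi(x)-1)^{m-1}\,dx,\\
\kappa=\min_{x>0}\Big\{\frac{x^2}4-\log(2\Phi(x)-1)\Big\}.
\end{gather*}
Numerically $\kappa\approx0.618$, attained near $x=1.13$.

\begin{theorem}\label{limit}
For $m\ge16$ and $k=2\lfloor m/8\rfloor$,
\[
V(m)\le P_0(m,\infty)\le kV(k).
\]
Consequently, as $m\to\infty$,
\[
e^{-(\kappa+o(1))m}\le P_0(m,\infty)\le e^{-(\kappa/4-o(1))m}.
\]
In particular $0.53^m\le P_0(m,\infty)\le0.86^m$ for all sufficiently large $m$.
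\end{theorem}

\begin{proof}
In any culture some candidate, say candidate $1$, is ranked first or last with probability at least $2/m$. On that event all products $X(1,j,v)X(1,l,v)$ equal $1$. For a balanced culture it follows that
\[
R_1=\frac2m\mathbf 1\mathbf 1^T+\Big(1-\frac2m\Big)R',
\]
where $R'$ is a correlation matrix. We may therefore write
\[
G^{(1)}_j=\sqrt{2/m}\,Z+\sqrt{1-2/m}\,G'_j,
\]
where $Z$ is standard normal and $G'$ is an independent centered normal vector with covariance $R'$. Put $x=Z\sqrt{2/(m-2)}$. All the $G^{(1)}_j$ are positive if $\|G'\|<x$. Given $x>0$, this has probability at least $(2\Phi(x)-1)^{m-1}$ by \v{S}id\'ak's inequality. Integrating over $x$ gives the lower bound $V(m)$.

For the upper bound, use the rankings (\ref{ranking}) with $2(k-1)$ spoilers arranged in pairs. The two spoilers of pair $j$ receive the signs $\xi_j$ and $-\xi_j$, where $\xi_1,\dots,\xi_{k-1}$ are independent fair signs. This culture is dual. By Proposition \ref{culture} only a contender can win.

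A voter of type $s$ contributes
\[
\mathbf 1_{\{s=0\}}-\mathbf 1_{\{s=h\}}\pm\xi_j\mathbf 1_{\{s\ne0,h\}}
\]
to the margins of $A_0$ against the two spoilers of pair $j$. The variables $\mathbf 1_{\{s=0\}}-\mathbf 1_{\{s=h\}}$ and $\xi_j\mathbf 1_{\{s\ne0,h\}}$, $1\le j\le k-1$, are centered and uncorrelated. So the margins, divided by $\sqrt n$, converge jointly to
\[
\sqrt{2/k}\,Z\pm\sqrt{1-2/k}\,Z_j,
\]
with $Z,Z_1,\dots,Z_{k-1}$ independent standard normal variables. These are all positive with probability exactly $V(k)$. Hence the limiting probability of a winner is at most $kV(k)$. The culture has $4k-2\le m$ candidates, and cloning as in Proposition \ref{three} brings the number to $m$.

Finally, Laplace's method gives $V(m)=e^{-(\kappa+o(1))m}$, and $k\sim m/4$.
\end{proof}

\section{Conclusion}
We have studied the least probability of a strong Condorcet winner for independent, identically distributed voters whose expected pairwise margins are at most $\eps$. Its logarithm is determined up to absolute constant factors for all $m\ge3$, $n\ge2$ and $0\le\eps\le1$. The leading constant is determined when $m\eta\to\infty$. In that range the worst case is governed, to leading order, by the number of first places a candidate needs to overcome the imbalance of the population and the sampling error.

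For many candidates, balance leaves the unrestricted minimum unchanged on the logarithmic scale up to $2\log_2m$ voters. Beyond $m^2$ voters it keeps the probability of a winner above $e^{-Cm}$, and the order of this exponent cannot be improved, even for dual cultures.

Two questions remain open. We have not found the leading constant when $m\eta$ stays bounded; for $\eps=0$ and $n\to\infty$, Theorem \ref{limit} locates it within a factor of four. Also, our constructions exclude strong winners only. For even $n$ they do not determine the least probability of a weak winner, who is allowed to tie.

\end{document}
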